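\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathrm{I}}

\title{Learning the largest jump of transform-scaled process priors for trait allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transform-scaled process (T-SP) priors are obtained from a completely random measure (CRM) by deleting its largest jump, dividing the other jumps by it, and transforming the ratios. All that they add to the predictive structure of CRM priors passes through the posterior distribution of the deleted jump. In this paper, we ask whether the data can determine this jump. For any L\'evy density that is positive on an interval $(0,\bar s)$ and zero beyond it, and any identifiable score distribution, we prove a trichotomy: an infinite sample determines the jump exactly, or up to the integer powers of a fixed ratio, or it excludes no given set of positive prior probability. The last regime holds below a critical value of the mass parameter and fails above it. For the usual Bernoulli, Poisson and negative-Binomial models, the jump is recovered whenever the number of distinct traits grows at least like $(\log n)^2$, with no smoothness of the L\'evy density, and the exponent $2$ cannot be lowered. Then, we compute the critical mass for a family of oscillating L\'evy densities. For $(1+\sin(1/s))/s$ on $(0,1)$ it equals $1/(1-\log 2)$. At and above this value the posterior is consistent. Below it, the T-SP prior is equivalent to a CRM prior, even though distinct values of the jump give mutually singular laws, and the limiting posterior is a singular measure of explicit dimension.
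\end{abstract}

\section{Introduction}\label{sec1}

In a trait allocation, each data point displays a finite set of traits together with integer levels of association, as a document displays words together with their counts. Completely random measures (CRMs) are the standard priors for such data in Bayesian nonparametrics. Under a CRM prior with fixed parameters, the number of new traits in future observations has a Poisson posterior distribution that depends on the sample only through its size \citep{Jam17}. To remove this rigidity, \citet{BF23} introduced transform-scaled process (T-SP) priors, extending the scaled processes of \citet{JOT15} and \citet{Cam24}. One takes the ratios of the jumps of a CRM to its largest jump, gives that jump an arbitrary density, and maps the ratios to the parameter space of the score distribution.

Conditionally on the largest jump $\Delta$, a T-SP prior is again a CRM prior. Therefore, the sample affects the prediction of new traits only by changing the distribution of $\Delta$. Yet $\Delta$ is never observed. It is removed from the measure, and what remains is expressed in units of $\Delta$. It is natural to ask how much of it the data can reconstruct. Doob's consistency theorem gives no answer, because the observations are not independent given $\Delta$: even an infinite sample reveals only one realization of the ratios.

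\subsection{Our contributions}

We work under two standing assumptions: the L\'evy density $\rho$ is positive on an interval $(0,\bar s)$ and zero beyond it, and the score distribution identifies its parameter. Almost sure statements refer to the joint law of $\Delta$ and the data.

First, we show that there are exactly three regimes (Theorem~\ref{thm:tri}). The data determine $\Delta$, or they determine it up to the powers of a fixed ratio, or they exclude no given set of positive prior probability. The regime depends only on $\rho$ and on the mass parameter $\theta$, and it changes at most once as $\theta$ increases, at a critical mass $\theta_c(\rho)\in[0,\infty]$. In the first two regimes the T-SP prior is singular with respect to every CRM prior. In the third, all tiltings of the largest jump give equivalent priors.

Second, we show that $\Delta$ is recovered for every $\theta$ if $\int_0^{1/2}\rho(s)(\log s)^{-2}\dd s=\infty$ (Theorem~\ref{thm:log}). For the usual scores and transforms, this condition can be read from the data: it says that $\sum_n K_n/(n\log^3n)=\infty$, where $K_n$ is the number of distinct traits in $n$ observations. If $s\rho(s)$ is monotone near zero, we give a necessary and sufficient condition (Theorem~\ref{thm:mon}).

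Third, we show that the phase transition does occur, and we locate it exactly for $\rho(s)=s^{-1}p(1/s)\I_{(0,1)}(s)$, with $p$ a nonconstant Lipschitz periodic function (Theorem~\ref{thm:chirp}). Here any two values of $\Delta$ can be told apart without error, whatever $\theta$ is. Nevertheless, for $\theta<\theta_c$ the posterior is inconsistent, and its limit has dimension $1-\theta/\theta_c$. With Bernoulli scores and the identity transform, the law of the data is then equivalent to the ordinary Indian buffet process \citep{GG11}.

\subsection{Related works}

Two cases of our question are implicit in the literature. If $\rho(s)\propto1/s$, the ratios are independent of the largest jump \citep{JOT15}. If $\rho$ is stable, the scale is recovered by counting small jumps \citep{PY97}, as is also clear from the Gamma posteriors of \citet{Cam24} and \citet{BF23}. The predictive characterizations of \citet{Cam24} and \citet{BCG25} describe which statistics of the sample enter the prediction of new features, rather than what is eventually learned about $\Delta$. \citet{TVY01} and \citet{RYZ08} proved quasi-invariance of the Gamma process, and of other subordinators with a logarithmic singularity, under dilations of the jumps. Such results compare two fixed scales, which by Theorem~\ref{thm:chirp} does not settle the problem for a continuous prior. We are not aware of an earlier treatment of general $\rho$.

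That pairwise singularity need not yield a perfect estimator is known in the abstract \citep{Bla80,MPW83}. Phase transitions for the singularity of mixtures of product measures were found in random coin tossing \citep{HK97,LPP01}. The limiting posterior of Section~\ref{sec3} is a multiplicative chaos \citep{KP76}. See \citet{BM02}, \citet{RSV14} and \citet{Jun20} for non-Gaussian constructions, and \citet{CZ20} for related products with arithmetic resonances. From this area we borrow the size-biasing method \citep{LPP95}, the truncation near a typical point \citep{Ber17}, and the view of a chaos as the likelihood ratio of a mixture \citep{Sha16}. We also use the classical description of translation-invariant algebras of functions \citep{TT71}, of which we prove the case that we need.

\subsection{Organization of the paper}

Section~\ref{sec2} contains the trichotomy, the criteria for recovery, and some examples. Section~\ref{sec3} is devoted to the phase transition, and Section~\ref{sec4} to a discussion. Proofs are in Appendix~\ref{appA}, and calculations for the examples in Appendix~\ref{appB}.

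\section{The largest jump of T-SP priors}\label{sec2}

Let $\mu=\sum_k\tau_k\delta_{W_k}$ be a discrete measure on a Polish space of traits. A trait process $Z\sim\mathrm{TrP}(G_A,\mu)$ is a random measure $\sum_kA_k\delta_{W_k}$, where the $A_k$'s are independent nonnegative integers with distributions $G_A(\tau_k)$. We write $\pi_A(s)$ for the probability that $G_A(s)$ assigns to the positive integers. Given $\mu$, the observations $Z_1,Z_2,\ldots$ are i.i.d.\ $\mathrm{TrP}(G_A,\mu)$, and as usual each is assumed to display finitely many traits almost surely.

\subsection{A review of T-SP priors}

Let $\theta>0$, let $\rho$ satisfy $\int\min(1,s)\rho(s)\dd s<\infty$ and $\int\rho(s)\dd s=\infty$, and let $B_0$ be a nonatomic probability measure. The largest jump of the CRM with intensity $\theta\rho(s)\dd s\,B_0(\dd w)$ has density $f_{\Delta_1}(\zeta)=\theta\rho(\zeta)\exp\{-\theta\int_\zeta^\infty\rho\}$. Fix a function $h\ge0$ such that $\varpi=hf_{\Delta_1}$ is a probability density, and a diffeomorphism $T:(0,1)\to(T_0,T_1)\subset\R_+$. By \citet[Lemma A.1]{BF23}, $\mu\sim\text{T-SP}(\theta,\rho,h,T,B_0)$ is generated as follows.
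\begin{itemize}
\item[i)] Draw $\Delta$ from $\Pi(\dd\zeta)=\varpi(\zeta)\dd\zeta$.
\item[ii)] Given $\Delta=\zeta$, draw a Poisson process $(u_k)$ on $(0,1)$ with intensity $\theta\zeta\rho(\zeta u)\dd u$.
\item[iii)] Set $\mu=\sum_kT(u_k)\delta_{W_k}$, with the $W_k$'s i.i.d.\ from $B_0$ and independent of $(\Delta,(u_k))$.
\end{itemize}
By a CRM prior we mean a homogeneous one, whose jumps form a Poisson process and whose labels are i.i.d.\ and independent of the jumps. Throughout, we assume:
\begin{itemize}
\item[(A1)] for some $\bar s\in(0,\infty]$, $\rho>0$ a.e.\ on $(0,\bar s)$ and $\rho=0$ on $(\bar s,\infty)$;
\item[(A2)] on $(T_0,T_1)$, the map $s\mapsto G_A(s)$ is injective and $\pi_A>0$.
\end{itemize}
Under (A1), varying $h$ gives every absolutely continuous law $\Pi$ on $(0,\bar s)$. Assumption (A2) holds for the three main models of \citet{BF23}: Bernoulli scores with $T(u)=u$, and Poisson or negative-Binomial scores with $T(u)=-\log(1-u)$.

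\subsection{The limiting posterior distribution}

Let $\Pi_n$ be the posterior distribution of $\Delta$ given $Z_{1:n}$. By martingale convergence, $\Pi_n$ converges weakly, almost surely, to the conditional law $\Pi_\infty$ of $\Delta$ given the whole sequence. To describe $\Pi_\infty$, it is useful to introduce
\[
I_\rho(r)=\int_0^\infty\left(\sqrt{r\rho(rs)}-\sqrt{\rho(s)}\right)^2\dd s,\qquad \mathcal H_\rho=\{r>0:I_\rho(r)<\infty\}.
\]
The set $\mathcal H_\rho$ is a multiplicative group. The laws of $\mu$ given $\Delta=\zeta$ and given $\Delta=\zeta'$ are equivalent, i.e.\ mutually absolutely continuous, if $\zeta'/\zeta\in\mathcal H_\rho$, and they are singular otherwise.

\begin{theorem}\label{thm:tri}
Assume (A1) and (A2). For each $(\theta,\rho)$, exactly one of the following holds, and it holds for all choices of $h$, $T$, $B_0$ and $G_A$.
\begin{itemize}
\item[i)] \emph{Recovery}: $\mathcal H_\rho=\{1\}$, and $\Pi_\infty=\delta_\Delta$ almost surely.
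\item[ii)] \emph{Periodic recovery}: $\mathcal H_\rho=\{e^{j\lambda}:j\in\Z\}$ for some $\lambda>0$, and almost surely $\Pi_\infty$ is purely atomic, with set of atoms $\{\zeta\in\Delta\mathcal H_\rho:\varpi(\zeta)>0\}$.
\item[iii)] \emph{Non-exclusion}: for each Borel set $B$ with $\Pi(B)>0$, we have $\Pi_\infty(B)>0$ almost surely. T-SP priors that differ only in $h$ are equivalent.
\end{itemize}
There is $\theta_c(\rho)\in[0,\infty]$ such that iii) holds for $\theta<\theta_c(\rho)$ and fails for $\theta>\theta_c(\rho)$. In cases i) and ii), the T-SP prior is singular with respect to every CRM prior.

Moreover, if $\mathcal H_\rho=(0,\infty)$, then $\Pi_\infty$ is almost surely equivalent to $\Pi$, and the T-SP prior is equivalent to a CRM prior. Otherwise, $\Pi_\infty$ is almost surely singular with respect to Lebesgue measure.
\end{theorem}

See Appendix~\ref{app:tri} for the proof. The theorem rules out intermediate forms of learning. For instance, the data can never reveal whether $\Delta$ exceeds a given interior value, for every $h$, without revealing $\Delta$ itself. In case iii), even two priors for $\Delta$ with disjoint supports cannot be told apart with certainty.

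Equivalence to a CRM prior has a direct predictive meaning. By \citet{BD62}, the two conditional laws of $(Z_{n+1},Z_{n+2},\ldots)$ given $Z_{1:n}$ then merge in total variation, almost surely. Let $U_n^m$ be the number of new traits in $m$ further observations. It follows that the posterior distribution of $U_n^m$ approaches, uniformly in $m$, a Poisson distribution that depends on the sample only through $n$. In this situation, the enrichment provided by the T-SP prior vanishes asymptotically.

\subsection{Criteria for recovery}

The next theorem shows that $\Delta$ is recovered as soon as traits accumulate fast enough, however irregular $\rho$ may be.

\begin{theorem}\label{thm:log}
Assume (A1) and (A2). If
\begin{equation}\label{eq:log}
\int_0^{1/2}\frac{\rho(s)}{\log^2(1/s)}\,\dd s=\infty,
\end{equation}
then recovery holds for every $\theta>0$. If, for some $\kappa>0$, the ratio $\pi_A(T(u))/u^\kappa$ is bounded away from $0$ and $\infty$ on $(0,1)$, then
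\[
\sum_{n\ge2}\frac{K_n}{n\log^3n}
\]
diverges almost surely when \eqref{eq:log} holds, and converges almost surely otherwise.
\end{theorem}

See Appendix~\ref{app:log} for the proof. The three models recalled above satisfy the condition on $\pi_A\circ T$ with $\kappa=1$. When \eqref{eq:log} fails, a monotonicity assumption still gives a complete answer.

\begin{theorem}\label{thm:mon}
Assume (A1) and (A2), and let $s\rho(s)$ be monotone in a neighbourhood of zero. If $I_\rho(2)=\infty$, then recovery holds for every $\theta>0$. If $I_\rho(2)<\infty$, then $\mathcal H_\rho=(0,\infty)$, so that for every $\theta>0$ the T-SP prior is equivalent to a CRM prior.
\end{theorem}

See Appendix~\ref{app:mon} for the proof.

\subsection{Examples}\label{sec:ex}

The calculations for these examples are in Appendix~\ref{appB}.

\subsubsection{Standard L\'evy densities}
If $\rho(s)$ is of order $s^{-1-\alpha}$ near zero, with $\alpha\in(0,1)$, then \eqref{eq:log} holds. Thus, $\Delta$ is recovered for the stable, generalized Gamma and stable-Beta processes. For the Gamma and Beta processes $I_\rho(2)<\infty$. Every T-SP prior built from them is therefore equivalent to a CRM prior, whatever $h$ and $T$ are.

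\subsubsection{Logarithmic L\'evy densities}
Let $\rho(s)=s^{-1}\{\log(e/s)\}^{\gamma-1}\I_{(0,1)}(s)$, with $\gamma>0$. In the three main models, $\E[K_n\,|\,\Delta]$ is of order $(\log n)^\gamma$. For $\gamma\ge2$ we have recovery, whereas for $\gamma<2$ the prior is equivalent to a CRM prior. Hence, the exponent $2$ in \eqref{eq:log} cannot be lowered.

\subsubsection{Log-periodic L\'evy densities}
Let $\rho(s)=s^{-1}\{2+\sin\log(1/s)\}\I_{(0,1)}(s)$. Then periodic recovery holds for every $\theta$, with $\lambda=2\pi$.

\section{Oscillating L\'evy densities and a phase transition}\label{sec3}

In the examples above, $\theta$ plays no role, and the group $\mathcal H_\rho$ determines the regime. We now show that this is not so in general. Let $p:\R\to[0,\infty)$ be $2\pi$-periodic, Lipschitz, nonconstant and positive almost everywhere. Write $\langle\cdot\rangle$ for the average over a period, and assume $\langle p\rangle=1$. We consider
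\begin{equation}\label{eq:chirp}
\rho(s)=\frac{p(1/s)}{s}\,\I_{(0,1)}(s),\qquad D=\langle p\log p\rangle>0 .
\end{equation}
A probability measure $\nu$ on $\R$ has \emph{exact dimension} $d$ if $\log\nu((\zeta-r,\zeta+r))/\log r\to d$ as $r\downarrow0$, for $\nu$-almost every $\zeta$.

\begin{theorem}\label{thm:chirp}
Let $\rho$ be as in \eqref{eq:chirp}, and assume (A2). Then $\mathcal H_\rho=\{1\}$ and $\theta_c(\rho)=1/D$. Precisely, for every $h$:
\begin{itemize}
\item[i)] if $\theta\ge1/D$, then $\Pi_\infty=\delta_\Delta$ almost surely;
\item[ii)] if $\theta<1/D$, then non-exclusion holds, and the T-SP prior is equivalent to the CRM prior obtained by drawing $(u_k)$ with intensity $\theta\,\dd u/u$ on $(0,1)$. Almost surely, $\Pi_\infty$ has exact dimension $1-\theta D$. In particular, it is singular and has no atoms.
\end{itemize}
\end{theorem}

See Appendix~\ref{app:chirp} for the proof. Informally, about $\theta k$ of the ratios $u_j$ exceed $e^{-k}$, and each of them carries $D$ units of information about the frequency $1/\Delta$. At that depth there are about $e^k$ frequencies to be told apart. The threshold compares $\theta Dk$ with $k$.

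For $p(y)=1+\sin y$ we have $D=1-\log2$, so that
\[
\theta_c=\frac{1}{1-\log2}\approx3.259 .
\]
Take Bernoulli scores and $T(u)=u$. For $\theta<\theta_c$, an event has probability zero under the T-SP model if and only if it has probability zero under the one-parameter Indian buffet process with parameter $\theta$. Moreover, almost surely,
\[
\sup_{m\ge1}\ d_{\mathrm{TV}}\bigg(\mathcal L(U_n^m\,|\,Z_{1:n}),\ \mathrm{Poi}\Big(\theta\sum_{j=n+1}^{n+m}\frac1j\Big)\bigg)\longrightarrow0 .
\]
For $\theta\ge\theta_c$, the two models are singular.

A value $\theta_c=\infty$ is also compatible with $\mathcal H_\rho=\{1\}$. Appendix~\ref{appB} shows that this occurs for $\rho(s)=p(1/s)/\{s\log(e/s)\}$ on $(0,1)$. There, $\Delta$ is identifiable in the strongest pairwise sense, and yet it is not recovered for any $\theta$.

\section{Discussion}\label{sec4}

We described what an infinite sample reveals about the latent variable of a T-SP prior. For the standard L\'evy densities the answer is a dichotomy, which bears on the choice of a prior. Power-law densities give priors that are singular with respect to all CRM priors, whereas the Gamma and Beta densities give priors whose predictions merge with those of a CRM prior. No choice of the tilting or of the transform changes this. For general densities, learning can also depend on the mass parameter, and identifiability is not enough for it.

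Some questions remain open. We have no formula for $\theta_c(\rho)$ for arbitrary $\rho$, and we settle the behaviour at a positive and finite critical mass only for the family \eqref{eq:chirp}. Our results are asymptotic, hold for $\Pi$-almost every value of $\Delta$, and give no contraction rates in $n$. Finally, hierarchical T-SP priors with finitely many groups reveal the ratios only through noisy copies, and they require a separate analysis.

\appendix

\section{Proofs of the main results}\label{appA}

We work on the logarithmic scale. Put $t=-\log\Delta$, $x_k=-\log u_k$, $N=\{x_k\}$ and $f(x)=e^{-x}\rho(e^{-x})$. Given $t$, the configuration $N$ is a Poisson process on $(0,\infty)$ with intensity $\theta f(t+x)\dd x$, whose law we denote by $P_t$. If $\bar s<\infty$, we redefine $f(x)=e^x$ for $x<-\log\bar s$. This defines $P_t$ for all real $t$ and does not affect the values of $t$ that can occur. After a change on a null set, $f$ is positive and finite, and it is integrable on every half-line $(-\infty,L]$. We keep the symbols $\Pi,\Pi_\infty,\varpi$ on this scale, and set
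\[
H=\log\mathcal H_\rho=\Big\{v:\int_\R\big(\sqrt{f(x+v)}-\sqrt{f(x)}\big)^2\dd x<\infty\Big\}.
\]
This is a Borel subgroup of $\R$, by the triangle inequality in $L^2$.

We write $\sim$ for equivalence and $\perp$ for singularity of measures, and use two standard facts.
\begin{itemize}
\item[(F1)] Poisson laws whose intensities have a.e.\ positive densities $f_1,f_2$ are equivalent if $\int(\sqrt{f_1}-\sqrt{f_2})^2<\infty$, and singular otherwise \citep{Bro71,Tak90}.
\item[(F2)] Let $P'$ have density $X_n$ with respect to $P$ on the $n$-th $\sigma$-field of a generating filtration. Then $X_n$ converges in $[0,\infty]$ almost everywhere for $P+P'$. The limit is $P$-a.s.\ finite, and the singular part of $P'$ is its restriction to $\{\lim X_n=\infty\}$ \citep[Section 4.3.3]{Dur19}.
\end{itemize}
By (F1), $P_t\sim P_{t'}$ if $t-t'\in H$, and $P_t\perp P_{t'}$ otherwise. On a bounded window $(0,L]$ all the $P_t$'s are equivalent, with likelihood ratios
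\[
\Lambda_L(t,t')=e^{-\theta\int_0^L\{f(t'+x)-f(t+x)\}\dd x}\prod_{x_k\le L}\frac{f(t'+x_k)}{f(t+x_k)} .
\]
Let $E_{t,t'}$ be the event that $\Lambda_L(t,t')\to\infty$ along the integers. It is jointly measurable in $(t,t',N)$, and by (F2),
\begin{equation}\label{eq:sep}
P_t(E_{t,t'})=0,\qquad P_{t'}(E_{t,t'})=1\qquad\text{if }t-t'\notin H .
\end{equation}

\begin{lemma}\label{lem:red}
$\Pi_\infty$ is the conditional law of $t$ given $N$. Two laws of $N$ are equivalent, or singular, if and only if the corresponding laws of $\mu$, or of $(Z_i)_{i\ge1}$, are.
\end{lemma}
\begin{proof}
The labels are distinct. Since $\pi_A>0$, each label $W_k$ eventually appears, and the empirical distribution of $(Z_i(\{W_k\}))_{i\geq1}$ converges to $G_A(T(u_k))$. By (A2), this limit determines $u_k$. So $N$ is almost surely a measurable function of the data, and also of $\mu$. Conversely, $\mu$ and the data are generated from $N$ by Markov kernels that do not involve $t$. Both claims follow.
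\end{proof}

Fix a positive probability density $w$ on $\R$. Let $\mathbf P=w(t)\dd t\,P_t(\dd N)$, and let $\nu_N$ be the conditional law of $t$ given $N$ under $\mathbf P$. The joint law under any prior density $\varpi$ is absolutely continuous with respect to $\mathbf P$, and
\begin{equation}\label{eq:reweight}
\Pi_\infty(\dd t)\propto\frac{\varpi(t)}{w(t)}\,\nu_N(\dd t).
\end{equation}
For a Borel set $B$, put $P_B=\int_BP_t\,w(t)\dd t$. The null sets of $P_B$ do not depend on $w$. Let $\mathcal D$ be the class of Borel sets $B$ such that $P_B\perp P_{B^c}$. Equivalently, $\{t\in B\}$ coincides $\mathbf P$-a.s.\ with an event determined by $N$. Thus, $\mathcal D$ is a $\sigma$-field.

\begin{lemma}\label{lem:group}
There is a closed subgroup $\Gamma$ of $\R$, containing $H$, such that $\mathcal D$ consists of the sets that agree a.e.\ with a $\Gamma$-invariant Borel set.
\end{lemma}
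\begin{proof}
We first show that $\mathcal D$ is translation invariant. Let $Q_t$ be the Poisson law on the whole line with intensity $\theta f(t+x)\dd x$, and put $Q_B=\int_BQ_t\,w(t)\dd t$. The restrictions of the $Q_t$'s to $(-\infty,0]$ have positive integrable intensities, so they are all equivalent to one law $Q^-$. Hence $Q_B\sim Q^-\otimes P_B$, and $B\in\mathcal D$ if and only if $Q_B\perp Q_{B^c}$. Translating configurations by $-v$ maps $Q_t$ to $Q_{t+v}$, and so maps $Q_B$ to a measure equivalent to $Q_{B+v}$. This proves the invariance.

Let $\mathcal A$ be the space of bounded $\mathcal D$-measurable functions. It is a translation-invariant, weak$^*$ closed subspace of $L^\infty(\R)$. Therefore, it contains the continuous function $\phi*k$ whenever $\phi\in\mathcal A$ and $k\in C_c(\R)$. Let $\Gamma$ be the closed group of common periods of the continuous members of $\mathcal A$. By translation invariance, these functions separate the points of $\R/\Gamma$. By the Lindel\"of property countably many of them do so, and hence they generate the Borel $\sigma$-field of $\R/\Gamma$. So every $\Gamma$-invariant Borel set belongs to $\mathcal D$. Conversely, if $B\in\mathcal D$, then $\I_B$ is an a.e.\ limit of $\Gamma$-periodic functions $\I_B*k$.

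Finally, let $v\in H$ and $B\in\mathcal D$. Choose an event $E$ with $P_t(E)=\I_B(t)$ for a.e.\ $t$. Since $P_t\sim P_{t+v}$, we get $\I_B(t+v)=\I_B(t)$ a.e. Hence $v\in\Gamma$.
\end{proof}

A tail event is one that, for every $L$, depends only on $N\cap(L,\infty)$. Superscripts ${\le}L$ and ${>}L$ denote restrictions of a law to $(0,L]$ and $(L,\infty)$. Call a finite measure $P$ \emph{locally free} if $P\sim P_0^{\le L}\otimes P^{>L}$ for every $L$. Each $P_B$ is locally free, because $P_t\sim P_0^{\le L}\otimes P_t^{>L}$ for all $t$.

\begin{lemma}\label{lem:tail}
If $P\ll P'$ are locally free, then $\{\dd P/\dd P'>0\}$ coincides $P'$-a.s.\ with a tail event. Consequently, for each Borel set $B$ there is $B^*\in\mathcal D$, containing $B$ up to a null set, such that $\mathbf P$-a.s.
\[
\{\nu_N(B)>0\}=\{t\in B^*\},
\]
and this event coincides $\mathbf P$-a.s.\ with a tail event.
\end{lemma}
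\begin{proof}
Up to $P'$-null sets, $\{\dd P/\dd P'>0\}$ is the only event $E$ such that $P'(\cdot\cap E)\sim P$. By local freeness, $E_L=\{\dd P^{>L}/\dd P'^{>L}>0\}$ has this property for each integer $L$. Hence so does the tail event $E=\limsup_LE_L$.

Apply this to $P=P_B$ and $P'=P_\R$, for which $\dd P/\dd P'=\nu_N(B)$. By Kolmogorov's zero-one law, $P_t(E)\in\{0,1\}$ for every $t$. The set $B^*=\{t:P_t(E)=1\}$ belongs to $\mathcal D$, and it contains almost all of $B$ because $P_B(E^c)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tri}}\label{app:tri}

The group $\Gamma$ depends only on $(\theta,\rho)$, and it is $\{0\}$, $\lambda\Z$ for some $\lambda>0$, or $\R$. We show that these are cases i), ii) and iii), respectively. The three statements exclude one another, as is seen by taking $\varpi$ positive on the whole range of $t$.

If $\Gamma=\{0\}$, then $H=\{0\}$ and $t$ is almost surely a function of $N$. This is i).

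If $\Gamma=\R$ and $B$ has positive Lebesgue measure, then $B^*$ has null complement. So $\nu_N(B)>0$ almost surely, that is,
\begin{equation}\label{eq:equiv}
P_B\sim P_\R\qquad\text{for every non-null }B.
\end{equation}
Applying this to $B\cap\{\varpi>0\}$ and using \eqref{eq:reweight} gives the first claim of iii). The law of $N$ under $\varpi$ is equivalent to $P_{\{\varpi>0\}}$, and hence to $P_\R$, which gives the second.

If $\Gamma=\lambda\Z$, there is a statistic $\Phi(N)\in[0,\lambda)$ equal to $t$ modulo $\lambda$, almost surely. The sets $A=[0,\lambda)$ and $A'=[\lambda,2\lambda)$ each meet all cosets of $\Gamma$. So Lemma~\ref{lem:tail} gives $P_A\sim P_\R\sim P_{A'}$. If $\lambda\notin H$, then by \eqref{eq:sep} the event $\{N\in E_{\Phi(N),\Phi(N)+\lambda}\}$ would separate $P_A$ from $P_{A'}$. Hence $\lambda\in H$, and $H=\Gamma$. Conditionally on $t\equiv v$ modulo $\lambda$, we have a countable family of equivalent laws. By Bayes' formula, the posterior mass of $v+j\lambda$ is proportional to
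\[
\varpi(v+j\lambda)\,\frac{\dd P_{v+j\lambda}}{\dd P_v}(N),
\]
where the second factor is almost surely positive. This is ii). We record that
\begin{equation}\label{eq:GH}
\Gamma\ne\R\quad\Longrightarrow\quad\Gamma=H .
\end{equation}

\emph{Critical mass.} For $\theta'<\theta$, the process with mass $\theta'$ is obtained from the one with mass $\theta$ by a thinning that does not involve $t$. Measures with singular images under a common kernel are singular, so $\mathcal D$ increases with $\theta$. We may therefore take $\theta_c=\inf\{\theta:\Gamma\neq\R\}$, with $\inf\emptyset=\infty$.

\emph{Singularity with respect to CRM priors.} Let $\Gamma\ne\R$. If $B\in\mathcal D$, then $\nu_N(B)=\I_B(t)$ almost surely, so $\{t\in B\}$ coincides with a tail event by Lemma~\ref{lem:tail}. Hence $t$ modulo $\Gamma$ is almost surely equal to a tail-measurable statistic $\Phi(N)$. Under a T-SP prior, the law of $\Phi$ has no atoms. Under a CRM prior, the images under $-\log T^{-1}$ of the jumps in $(T_0,T_1)$ form a Poisson process. Either this process almost surely has infinitely many points in some $(0,L]$, or $\Phi$ is almost surely constant by Kolmogorov's law. In both cases the two priors are singular.

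\emph{The type of $\Pi_\infty$.} If $H=\R$, all the $P_t$'s are equivalent. Their mixture is then equivalent to any one of them, and Bayes' formula gives $\Pi_\infty\sim\Pi$.

If $H\ne\R$, then $H$ is Lebesgue null by Steinhaus' theorem. Let $g(t,N)$ be the density of the absolutely continuous part of $\mathbf P$ with respect to $w(t)\dd t\otimes P_\R$. Then $g(t,\cdot)P_\R\le P_t$ for a.e.\ $t$. Since $P_t\perp P_{t'}$ for a.e.\ $(t,t')$, the product $g(t,N)g(t',N)$ vanishes almost everywhere. Integrating it gives
\[
\int\Big(\int g(t,N)w(t)\dd t\Big)^2P_\R(\dd N)=0 .
\]
So $g=0$, and $\nu_N$ is almost surely singular. By \eqref{eq:reweight}, so is $\Pi_\infty$. \qed

\subsection{Proof of Theorem \ref{thm:log}}\label{app:log}

Condition \eqref{eq:log} says that $\int_0^\infty(1+x)^{-2}f(t+x)\dd x=\infty$ for one, and then for every, $t$. For $x\geq0$ let
\[
\phi_L(x)=\Big(\frac1{1+x}-\frac1{1+L}\Big)_+ .
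\]
For $\delta>0$ we have
\begin{equation}\label{eq:phi}
\phi_L(x)-\phi_L(x+\delta)\ge\frac{\delta}{1+\delta}\,\phi_L(x)^2 .
\end{equation}
Indeed, the left side equals $\phi_L(x)$ if $x+\delta\ge L$, and $\delta/\{(1+x)(1+x+\delta)\}$ otherwise.

Under $P_t$, the statistic $S_L=\sum_k\phi_L(x_k)$ has mean and variance
\[
m_L(t)=\theta\int_t^\infty\phi_L(y-t)f(y)\dd y,\qquad v_L(t)=\theta\int_t^\infty\phi_L(y-t)^2f(y)\dd y .
\]
By monotone convergence, $v_L(t)\to\infty$ as $L\to\infty$. Let $t'=t+\delta$ and $F=\theta\int_t^{t'}f$. Splitting the integrals at $t'$ and using \eqref{eq:phi}, we obtain
\[
m_L(t')-m_L(t)\ge\frac\delta{1+\delta}\,v_L(t')-F,\qquad v_L(t)\le v_L(t')+F .
\]
So the difference of the means, divided by the larger standard deviation, tends to $+\infty$. By Chebyshev's inequality, $P_t(S_L>m_L(c))\to\I(t>c)$ for all $t\ne c$. Hence $\I(S_L>m_L(c))\to\I(t>c)$ in $\mathbf P$-probability, and $(c,\infty)\in\mathcal D$. This forces $\Gamma=\{0\}$.

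For the second claim, let $n_k$ be the index of the first observation displaying $W_k$. The series equals $\sum_ka(n_k)$, where
\[
a(m)=\sum_{n\ge\max(m,2)}\frac1{n\log^3n}\asymp(1+\log m)^{-2}.
\]
Given $t$, this is a sum of bounded nonnegative terms over a marked Poisson process. It is therefore almost surely finite or almost surely infinite, according as its mean is finite or infinite.

Given $x_k=x$, the index $n_k$ is geometric with success probability $\eta=\pi_A(T(e^{-x}))\asymp e^{-\kappa x}$. Since $\Pr(n_k\le2/\eta)\ge1/2$ and $\Pr(n_k\le\eta^{-1/2})\le\eta^{1/2}$,
\[
\E[a(n_k)\,|\,x_k=x]\asymp(1+\log(1/\eta))^{-2}\asymp(1+x)^{-2}.
\]
The mean is thus comparable to $\int_0^\infty(1+x)^{-2}f(t+x)\dd x$. \qed

\subsection{Proof of Theorem \ref{thm:mon}}\label{app:mon}

Let $f$ be monotone on $[x_0,\infty)$. For $x\ge x_0$, the quantity $(\sqrt{f(x+v)}-\sqrt{f(x)})^2$ is nondecreasing in $v\ge0$. So if the group $H$ contains some $v>0$, it contains $[0,v]$ and equals $\R$. This proves the claim for $I_\rho(2)<\infty$, and shows that $H=\{0\}$ otherwise.

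Suppose that $H=\{0\}$. If $f$ were bounded on $[x_0,\infty)$, then $\int_{x_0}^\infty|f(x+v)-f(x)|\dd x<\infty$ would give $H=\R$. Hence $f$ is nondecreasing there. Fix $x_0<a<a'$. Since $f(a'+x)\ge f(a+x)$, the event $E_{a,a'}$ is preserved when points are added to $N$. For $x_0\le t<t'$, a sample from $P_{t'}$ is obtained by adding independent points to a sample from $P_t$. By \eqref{eq:sep}, $P_t(E_{a,a'})$ therefore equals $0$ for $t\in[x_0,a]$ and $1$ for $t\ge a'$. This contradicts \eqref{eq:equiv}, so $\Gamma\ne\R$, and \eqref{eq:GH} gives $\Gamma=\{0\}$. \qed

\subsection{Proof of Theorem \ref{thm:chirp}}\label{app:chirp}

We first compute $\mathcal H_\rho$. For $r\ne1$, the function $\psi_r(y)=(\sqrt{p(y/r)}-\sqrt{p(y)})^2$ is continuous, nonnegative and almost periodic. It is not identically zero, since otherwise $p(y)=p(r^jy)$ for all $j\in\Z$, and $p$ would be constant. So $\psi_r$ has positive mean, and $\int_1^\infty\psi_r(y)\dd y/y=\infty$. Hence $I_\rho(r)=\infty$, and $\mathcal H_\rho=\{1\}$.

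We now use the variables $\omega=1/\Delta>1$ and $y_i=1/u_i>1$. Given $\omega$, the $y_i$'s form a Poisson process with intensity $\theta p(\omega y)\dd y/y$. We denote its law by $P_\omega$ and the expectation by $\E_\omega$, and we take $P_A=\int_AP_\omega\dd\omega$ for compact intervals $A\subset(1,\infty)$. Let $\mathsf R$ be the Poisson law with intensity $\theta\,\dd y/y$, and let $\mathcal F_k$ be generated by the points in $(1,e^k]$. On $\mathcal F_k$, the density of $P_\omega$ with respect to $\mathsf R$ is
\[
M_k(\omega)=\exp\Big\{-\theta\int_1^{e^k}(p(\omega y)-1)\frac{\dd y}y\Big\}\prod_{y_i\le e^k}p(\omega y_i).
\]
We write $M_k(A)=\int_AM_k(\omega)\dd\omega$. Constants $C$ may change from line to line, and they never depend on $k$, $n$, $\omega$ or $\omega'$.

For bounded $2\pi$-periodic $\phi$, integration by parts gives
\begin{equation}\label{eq:avg}
\int_1^{e^k}\phi(\omega y)\frac{\dd y}y=k\langle\phi\rangle+O(1),\qquad\text{uniformly in }\omega\ge1 .
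\end{equation}
In particular, $\log M_k(\omega)=\sum_{y_i\le e^k}\log p(\omega y_i)+O(1)$. Let $\ell$ be the Lipschitz constant of $p$. The total variation distance between two Poisson laws is at most the $L^1$ distance between their intensities, so
\begin{equation}\label{eq:tv}
\sup_{E\in\mathcal F_k}|P_\omega(E)-P_{\omega'}(E)|\le\theta\ell\,|\omega-\omega'|\,e^k .
\end{equation}

The Fourier coefficients $c_j$ of $p-1$ satisfy $c_0=0$, and they are absolutely summable because $p$ is Lipschitz. The next lemma controls the resonances that occur when $\omega'/\omega$ is close to a rational number. Put $\sigma=\theta\sum_j|c_j|^2$ and
\[
J(\omega,\omega')=\theta\sum_{j\ne l,\ jl\ne0}|c_jc_l|\log^+\frac1{|j\omega-l\omega'|},
\]
which is symmetric in its arguments.

\begin{lemma}\label{lem:res}
For $\omega\ne\omega'$ and $0\le k\le n$,
\begin{equation}\label{eq:cov}
\E_\omega[M_n(\omega')\,|\,\mathcal F_k]\le C\,M_k(\omega')\,e^{J(\omega,\omega')}\max\Big\{1,\frac{e^{-k}}{|\omega-\omega'|}\Big\}^{\sigma}.
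\end{equation}
Moreover, for each $q\ge1$ there is $\varepsilon_q\in(0,1/2]$ such that
\begin{equation}\label{eq:int}
\sup_{\omega\ge1}\int_{|\omega'-\omega|\le\varepsilon_q}e^{qJ(\omega,\omega')}\dd\omega'<\infty .
\end{equation}
\end{lemma}
\begin{proof}
By the exponential formula for Poisson processes, the left side of \eqref{eq:cov} equals
\[
M_k(\omega')\exp\Big\{\theta\int_{e^k}^{e^n}(p(\omega y)-1)(p(\omega'y)-1)\frac{\dd y}y\Big\}.
\]
Expand the product as $\sum_{j,l}c_j\bar c_le^{i(j\omega-l\omega')y}$, and use
\[
\Big|\int_X^Ye^{i\xi y}\frac{\dd y}y\Big|\le2+\log^+\frac1{|\xi|X},\qquad 1\le X\le Y.
\]
This bound follows by estimating trivially for $y\le1/|\xi|$ and integrating by parts beyond. The terms $j=l$ give the last factor of \eqref{eq:cov}, and the other terms give $e^J$.

For \eqref{eq:int}, choose an integer $m\ge1$ so large that the weights $a_{jl}=2q\theta|c_jc_l|$, over the pairs with $\max(|j|,|l|)>m$, sum to at most one. Set $\varepsilon_q=1/(2m)$. If $j\ne l$ and $|j|,|l|\le m$, then
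\[
|j\omega-l\omega'|\ge|j-l|\,\omega-m\varepsilon_q\ge1/2,
\]
so these pairs contribute a bounded amount to $J$. By convexity of the exponential, the remaining pairs contribute to $e^{qJ}$ a factor of at most
\[
1+\sum a_{jl}\,|j\omega-l\omega'|^{-1/2}.
\]
Since $|l|\ge1$, the integral of $|j\omega-l\omega'|^{-1/2}$ over any interval of length one is at most $2\sqrt2$.
\end{proof}

\paragraph{The case $\theta D\ge1$.}
Take disjoint nondegenerate compact intervals $A,B\subset(1,\infty)$ whose union has diameter at most $\varepsilon_1$. Let $\mathcal G_k\subset A$ be a grid of at most $Ck^2e^k$ points, within distance $k^{-2}e^{-k}$ of every point of $A$. Define
\[
E_k=\Big\{\max_{\xi\in\mathcal G_k}\log M_k(\xi)\ge k+k^{1/4}\Big\}.
\]
By \eqref{eq:cov}, conditioning on the trivial $\sigma$-field $\mathcal F_0$, and by \eqref{eq:int}, we have $\int_B\E_{\omega'}[M_k(\xi)]\dd\omega'\le C$ for all $\xi\in A$. Markov's inequality then gives
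\[
P_B(E_k)\le Ck^2e^{-k^{1/4}}\longrightarrow0 .
\]

On the other hand, the functions $p|\log p|^j$, $j=1,2,3$, are bounded. By \eqref{eq:avg}, under $P_\xi$ the Poisson sum $\sum_{y_i\le e^k}\log p(\xi y_i)$ has mean $\theta Dk+O(1)$ and variance $\theta\langle p\log^2p\rangle k+O(1)$. The third absolute moment of its L\'evy measure is $O(k)$. All these bounds are uniform in $\xi$. Thus the standardized sum has log-characteristic function $-z^2/2+O(|z|^3k^{-1/2})$, and it is asymptotically normal, uniformly in $\xi$. As $\theta D\ge1$,
\[
\liminf_k\ \inf_{\xi\in A}P_\xi\big(\log M_k(\xi)\ge k+k^{1/4}\big)\ge1/2 .
\]
Comparing $\omega\in A$ with its nearest grid point by \eqref{eq:tv}, we get $\liminf_kP_A(E_k)\ge|A|/2$. So $P_A$ is not absolutely continuous with respect to $P_B$. By \eqref{eq:equiv} and \eqref{eq:GH}, $\Gamma=H=\{0\}$. This proves i).

\paragraph{The case $\theta D<1$: equivalence.}
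Fix $\omega>1$, and set
\[
V_k=\sup\{M_k(\omega'):\ \omega'>1,\ |\omega'-\omega|\le e^{1-k}\}.
\]
We claim that, $P_\omega$-almost surely,
\begin{equation}\label{eq:lln}
\lim_k\frac{\log M_k(\omega)}k=\theta D,\qquad\limsup_k\frac{\log V_k}k\le\theta D .
\end{equation}
Let $\phi$ be periodic with $p\phi^2$ bounded. The sums of $\phi(\omega y_i)$ over the blocks $(e^{j-1},e^j]$ are independent and have bounded variances. By the strong law and \eqref{eq:avg},
\[
k^{-1}\sum_{y_i\le e^k}\phi(\omega y_i)\to\theta\langle p\phi\rangle .
\]
The choice $\phi=\log p$ gives the first claim. For the second, fix an integer $m$ and put $\eta=\ell e^{1-m}$. If $|\omega'-\omega|\le e^{1-k}$ and $y\le e^{k-m}$, then $p(\omega'y)\le p(\omega y)+\eta$. The number of points in $(e^{k-m},e^k]$ is $o(k)$, by the choice $\phi=1$, and each contributes a factor of at most $\|p\|_\infty$. Hence the upper limit in \eqref{eq:lln} is at most $\theta\langle p\log(p+\eta)\rangle$. Letting $m\to\infty$ proves \eqref{eq:lln}.

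Choose $\beta>\theta D$ and $q>1$ such that $\alpha=1-\beta-1/q>0$. By \eqref{eq:lln}, the events
\[
\Omega_a=\{V_k\le ae^{\beta k}\text{ for all }k\ge0\}
\]
increase to an event of $P_\omega$-probability one as $a\to\infty$. Let $0<|\omega'-\omega|\le\varepsilon_q$, and define $k\ge1$ by $e^{-k}\le|\omega'-\omega|<e^{1-k}$. If $n<k$, then $M_n(\omega')\le V_n\le ae^{\beta k}$ on $\Omega_a$. If $n\ge k$, we bound $\I_{\Omega_a}$ by the indicator of $\{M_k(\omega')\le ae^{\beta k}\}\in\mathcal F_k$ and apply \eqref{eq:cov}. In both cases,
\[
\E_\omega[\I_{\Omega_a}M_n(\omega')]\le Ca\,|\omega'-\omega|^{-\beta}e^{J(\omega,\omega')}.
\]
Put $B_r=(\omega-r,\omega+r)\cap(1,\infty)$. H\"older's inequality and \eqref{eq:int} yield
\begin{equation}\label{eq:ball}
\sup_n\E_\omega[\I_{\Omega_a}M_n(B_r)]\le Ca\,r^{\alpha},\qquad0<r\le\varepsilon_q ,
\end{equation}
where $C$ depends on $\beta$ and $q$, but not on $a$ or $r$.

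Let $A$ be a compact interval of positive length less than $\varepsilon_q$. By \eqref{eq:ball} and Fatou's lemma, $\liminf_nM_n(A)<\infty$ holds $P_\omega$-a.s.\ for every $\omega\in A$. Since $M_n(A)$ is the density of $P_A$ on $\mathcal F_n$, (F2) gives $P_A\ll\mathsf R$. Both measures are locally free. By Lemma~\ref{lem:tail} and Kolmogorov's law, the event $\{\dd P_A/\dd\mathsf R>0\}$, which is not $\mathsf R$-null, has $\mathsf R$-probability one. So $P_A\sim\mathsf R$, and $M_n(A)$ converges almost surely to a limit $M_\infty(A)\in(0,\infty)$.

If $\Gamma\ne\R$, two disjoint intervals that are short and close enough would give singular mixtures. Hence $\Gamma=\R$. By \eqref{eq:equiv}, the law of the ratios is equivalent to $\mathsf R$ for every $h$.

\paragraph{The case $\theta D<1$: dimension.}
First let $\omega$ have the uniform prior on an interval $A$ as above. Its posterior given $\mathcal F_n$ is $\nu_n(\dd\omega')=\I_A(\omega')M_n(\omega')\dd\omega'/M_n(A)$. Almost surely, $\nu_n$ converges weakly to the posterior $\nu$ given all the points. We compute the local dimension of $\nu$ at the true value $\omega$, which given the points has law $\nu$.

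Apply \eqref{eq:ball} with any admissible pair $(\beta,q)$ and $r=e^{-k}$. By Fatou's lemma, Markov's inequality and the Borel--Cantelli lemma, almost surely $\liminf_nM_n(B_{e^{-k}})\le k^2e^{-\alpha k}$ for all large $k$. Since $B_{e^{-k}}$ is open,
\[
\nu(B_{e^{-k}})\le k^2e^{-\alpha k}/M_\infty(A)\qquad\text{for all large }k.
\]
Letting $\beta\downarrow\theta D$ and $q\uparrow\infty$, the lower local dimension is at least $1-\theta D$.

For the reverse bound, split $A$ into $\lceil k^2e^k\rceil$ cells of equal length, and let $A_k$ be the cell containing $\omega$. Summing over the cells $A'$,
\[
\Pr\big(\nu(A_k)\le k^{-2}\nu_k(A_k)\big)=\E\sum_{A'}\nu(A')\,\I\big(\nu(A')\le k^{-2}\nu_k(A')\big)\le k^{-2}.
\]
Next, for fixed $\omega$, consider the event $E=\{M_k(A_k)\le|A_k|M_k(\omega)/2\}\in\mathcal F_k$. It satisfies $P_{A_k}(E)/|A_k|\le P_\omega(E)/2$, so \eqref{eq:tv} gives $P_\omega(E)\le Ck^{-2}$. By the Borel--Cantelli lemma and \eqref{eq:lln}, almost surely for all large $k$,
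\[
\nu(B_{e^{-k}})\ge\nu(A_k)\ge\frac{|A_k|\,M_k(\omega)}{2k^2M_k(A)}=e^{-(1-\theta D)k+o(k)} .
\]
Thus $\nu$ has exact dimension $1-\theta D$, almost surely.

For general $h$, the law of the points is equivalent to $\mathsf R$. By \eqref{eq:reweight}, the restriction to $A$ of the limiting posterior of $\omega$ is almost surely absolutely continuous with respect to $\nu$. By the differentiation theorem for Radon measures, it has the same local dimension at almost all of its points in the interior of $A$. Countably many such interiors cover $(1,\infty)$, and the map $\omega\mapsto1/\omega$ preserves local dimensions. This proves ii). \qed

\section{Details about the examples}\label{appB}

\subsection{Calculations for Section \ref{sec:ex}}

For the Gamma and Beta processes, $f$ is eventually monotone and bounded. Hence $H=\R$, as in Appendix~\ref{app:mon}.

In the logarithmic example, $f(x)=(1+x)^{\gamma-1}$ for $x>0$. Condition \eqref{eq:log} holds exactly when $\gamma\ge2$. Also, $(\sqrt{f(x+v)}-\sqrt{f(x)})^2=O(x^{\gamma-3})$ is integrable at infinity when $\gamma<2$. In the three main models, $\E[K_n\,|\,t]$ is comparable to $\int_0^\infty\min(1,ne^{-x})f(t+x)\dd x$, which is of order $(\log n)^\gamma$.

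In the log-periodic example, $f(x)=2+\sin x$ for $x>0$, so $H=2\pi\Z$. For $t>0$, Chebyshev's inequality gives
\[
\frac1L\sum_{x_k\le L}e^{-ix_k}\longrightarrow\frac{\theta e^{it}}{2i}\qquad\text{in $P_t$-probability}.
\]
So \eqref{eq:equiv} fails, and $\Gamma=2\pi\Z$ by \eqref{eq:GH}.

\subsection{Calculations for Section \ref{sec3}}

From the Fourier series $\log(1+\cos y)=-\log2+2\sum_{j\ge1}(-1)^{j+1}\cos(jy)/j$, we obtain $\langle(1+\cos)\log(1+\cos)\rangle=1-\log2$. A translation gives the same value for $p=1+\sin$. Under the CRM prior with intensity $\theta\,\dd u/u$ and Bernoulli scores, $U_n^m$ is Poisson with mean
\[
\theta\int_0^1(1-u)^n\{1-(1-u)^m\}\frac{\dd u}u=\theta\sum_{j=n+1}^{n+m}\frac1j .
\]

Finally, let $\rho(s)=p(1/s)/\{s\log(e/s)\}$ on $(0,1)$. Since $\psi_r$ has positive mean, $\int_1^\infty\psi_r(y)\dd y/\{y\log(ey)\}=\infty$. Translating the factor $(1+x)^{-1/2}$ of $\sqrt f$ changes it only by a square-integrable function, so $\mathcal H_\rho=\{1\}$.

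Fix $\theta$, and choose $\eta>0$ with $\theta\eta D<1$. For $t>0$, the law $P_t$ has intensity $\theta p(e^{t+x})/(1+t+x)$. By (F1), it is equivalent to the Poisson law with intensity $\theta p(e^{t+x})\min\{\eta,(1+x)^{-1}\}$. The latter is a thinning, not involving $t$, of the model \eqref{eq:chirp} with the subcritical mass $\theta\eta$. Thinning preserves the equivalence of mixtures. By Theorem~\ref{thm:chirp}, the measures $P_B$, for non-null $B\subset(0,\infty)$, are therefore all equivalent. Hence $\Gamma=\R$ for every $\theta$.

\end{document}
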